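# Sparse Generative Networks Are Identifiable from a Single Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent latent variables cannot be recovered from an arbitrary nonlinear mixture $X=g(Z)$. A common remedy is to minimize the number of nonzero entries in the Jacobian of $g$, but the guarantees for this method assume a relation between the true and the estimated model. We prove identifiability without such an assumption, for generic smooth mechanisms, by bounding the *fan-in*: the number of inputs of each mechanism. If every observed variable has $k$ latent parents, an independent latent is identifiable among models of fan-in $k$ exactly when no other latent has the same children. The result is nonparametric, uses one distribution, and allows equal numbers of observed and latent variables. We also give the criterion for dependent latents with low-order interactions. For deep generators, whose overall Jacobian may be dense, we show that the smallest network of fan-in $k$ that produces the distribution is unique, including its wiring and hidden units. Counting Jacobian entries cannot replace the fan-in bound: every smooth positive density on $\mathbb R^d$ is a smooth invertible mixture of independent Gaussians with at most $3d-2$ nonzero entries.

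## 1 Introduction

Nonlinear dictionary learning asks for the latent variables $Z$ behind observations $X=g(Z)$ when $g$ is unknown. Even with independent latents, the distribution of $X$ is compatible with infinitely many unrelated answers (Hyvärinen & Pajunen, 1999). The central problem is to find a natural restriction that removes this ambiguity.

One approach collects more data, in the form of auxiliary variables, environments or interventions (Hyvärinen et al., 2019; von Kügelgen et al., 2023; Zhang et al., 2024). With a single distribution, one can prescribe the form of $g$. Examples are post-nonlinear, conformal and piecewise affine maps (Taleb & Jutten, 1999; Buchholz et al., 2022; Kivva et al., 2022; Wu, 2026), and analytic maps of sources with nonsmooth densities (Manring & Huang, 2026). One can also require each latent to have children of its own (Moran et al., 2022; Kong et al., 2023; Kim & Zhou, 2026).

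A more flexible proposal is to constrain only which variables depend on which, and to select the sparsest fit (Lachapelle et al., 2022; Zheng et al., 2022; Zheng & Zhang, 2023). *Diverse dictionary learning* (Zheng et al., 2026a) develops this proposal for general latent distributions and conjectures that its structural condition is necessary.

These guarantees for sparse mixing are conditional. Assumption 1 of Zheng et al. (2026a) requires a support inclusion involving the estimated Jacobian and the unknown map between the two latent vectors. That map is the object to be controlled, and estimation does not enforce the inclusion. A later result needs only distinct sets of children, but it assumes that the latents are already known up to a rotation (Zheng et al., 2026b). Moreover, a composition of sparse layers usually has a dense Jacobian, so none of these results covers it. This leaves two questions:

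- *Which notion of sparsity identifies the latents under conditions on the true model alone?*
- *How much of a deep generative process does it identify?*

We answer both in terms of fan-in. The basic fact is that a generic mechanism cannot be split. Any model with the same output distribution must bring the inputs of that mechanism together in one place (Thm. 1). For one layer, this yields necessary and sufficient graphical conditions for recovering a latent variable, with independent or dependent latents (Thm. 2). For many layers, it identifies the depth, the widths, the wiring and every hidden unit (Thm. 3).

We also show that the total number of dependencies is the wrong criterion in the square case. Once the true Jacobian has more than $3d-2$ nonzero entries, no sparsest fit recovers the latents (Thm. 4).

## 2 Background and Problem Setup

We consider the process
$$Y^0=Z,\qquad Y^l=g^l(Y^{l-1})\quad(1\le l\le L),\qquad X=Y^L=g(Z).$$
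The latent vector $Z$ has a smooth positive density $p$ on $\mathbb R^d$. Each layer $g^l:\mathbb R^{d_{l-1}}\to\mathbb R^{d_l}$ is a smooth embedding, that is, a diffeomorphism onto its image. Here $d_0=d$, $d_L=m$, and smooth means $C^\infty$. Apart from the higher smoothness, $L=1$ is the setting of Zheng et al. (2026a).

**Definition 1 (Model).** The coordinates of $Y^1,\dots,Y^L$ are *units*. Each unit $v$ has a nonempty set $I_v$ of *parents* in the preceding layer and a smooth *mechanism* $f_v$, with $Y_v=f_v(Y_{I_v})$. A *model* $\theta$ consists of this graph, the mechanisms and $p$. The *fan-in* of $v$ is $|I_v|$, and the *size* of $\theta$ is its number of units. The *footprint* $C_j$ of $Z_j$ is its set of children.

**Definition 2 (Order).** The density $p$ has *order at most $r$* if $\log p(z)=\sum_{|A|=r}\lambda_A(z_A)$ for smooth functions $\lambda_A$.

Order one means independence. A latent causal model with smooth positive conditional densities and at most $r-1$ parents per variable has order at most $r$.

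**Definition 3 (Equivalence and recovery).** We write $\theta\sim_{\rm obs}\hat\theta$ if $g$ and $\hat g$ have the same image and induce the same law of $X$. Then $h=\hat g^{-1}\circ g$ is a diffeomorphism of $\mathbb R^d$. We put $\hat Z=h(Z)$ and regard the variables of both models as functions of $z$. The model $\hat\theta$ *recovers* $Z_j$ if some coordinate of $\hat Z$ equals $\varphi(Z_j)$ for a diffeomorphism $\varphi$ of $\mathbb R$.

**Remark 1 (Noise).** If both images are closed, they equal the support of $X$, so equality of laws suffices. In that case, independent additive Gaussian noise of known covariance can also be allowed, by deconvolution.

**Connection to geometric identifiability.** Several results identify latents from the image of $g$, without using the density on it (Brady et al., 2023; Matthes et al., 2025; Nguyen & Fu, 2025). When $g$ maps $\mathbb R^d$ onto $\mathbb R^d$, the image carries no information. Our proofs use the density and include this square case.

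**Example 1.** Let $d\ge3$ be odd, and give unit $j$ of layer $l$ the parents $j$ and $j+2^{l-1}$ modulo $d$. Every fan-in is two. After $\lceil\log_2d\rceil$ layers, every observed variable depends on every latent.

## 3 Theory

We first show that parent sets are visible in the distribution (Sec. 3.1). We then recover the latents (Sec. 3.2) and the hidden layers (Sec. 3.3), and finally compare fan-in with the total number of dependencies (Sec. 3.4). *The proofs are in Appx. A.*

### 3.1 Identifiability of parent sets

Let $N\in\{1,2,\dots,\infty\}$. Given $z$, list the partial derivatives of orders $1$ to $N$ of all mechanisms $f_v$, one for each multi-index, evaluated at $Y_{I_v}(z)$. Call $z$ *$N$-generic* if these numbers are algebraically independent over the field generated by the derivatives of $\log p$ at $z$. Call a model $N$-generic if such points are dense.

**Assumption 1 (Generic mechanisms).** The true model is *generic*, meaning $\infty$-generic.

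**Interpretation.** The assumption excludes exact polynomial coincidences among derivatives. It does not mention the estimated model. It holds almost surely for random mechanisms, whatever the latent density.

**Proposition 1 (Genericity is typical).** *Fix a graph and $p$, and draw the mechanisms independently. Suppose that, at each fixed input, every finite list of distinct derivatives of $f_v$ of orders $1$ to $N$ has a joint density. Then almost surely every rational point is $N$-generic.*

*In particular, take any model whose layers satisfy $|g^l(y)-g^l(y')|\ge c|y-y'|$ with $c>0$. Add to each $f_v$ the series*
$$\varepsilon\sum_{\omega\in\mathbb Z_{\ge0}^{I_v},\ \|\omega\|_\infty\le N}e^{-|\omega|^2}\big(\xi_{v,\omega}\cos(\omega\cdot y)+\xi'_{v,\omega}\sin(\omega\cdot y)\big),$$
*with independent coefficients uniform on $[-1,1]$. For small $\varepsilon>0$, the result is almost surely an $N$-generic model.*

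The first theorem holds for all graphs. The estimated model may have any depth, widths and wiring.

**Theorem 1 (Mechanisms cannot be split).** *Let $\theta$ be generic, let $\hat\theta\sim_{\rm obs}\theta$, and let $\hat p$ have order at most $r$. Fix a unit $v$ of $\theta$. Near each point of a dense open subset of $\mathbb R^d$, the vector $Y_{I_v}$ is a smooth function either of the parents of a single unit of $\hat\theta$, or of $r$ coordinates of $\hat Z$.*

**Connection to the literature.** Work on Hilbert's thirteenth problem shows that superpositions of functions of few variables satisfy differential equations that a generic function violates (Ostrowski, 1920). Filom et al. (2020) study such equations for networks. Theorem 1 turns this obstruction into a uniqueness statement, in a setting where the inputs are unobserved. Algebraic independence is used in a similar way in rigidity theory (Connelly, 2005).

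### 3.2 From parent sets to latent variables

Let $L=1$, so that $X_i=f_i(Z_{I_i})$, and put $k=\min_i|I_i|$. We treat two classes of graphs:

- **(a)** all parent sets have size $k$, with repetitions allowed;
- **(b)** the sizes are arbitrary, and $I_i\not\subseteq I_{i'}$ whenever $i\ne i'$.

Call a one-layer model $\hat\theta\sim_{\rm obs}\theta$ *admissible* if $\hat p$ has order at most $k$ and its list of fan-ins, sorted decreasingly, is lexicographically no larger than that of $\theta$. In case (a), the last condition just says that every fan-in is at most $k$. The graph is not given to the estimator.

**Theorem 2 (Exact criteria for latent recovery).** *Let $\theta$ be a generic one-layer model satisfying (a) or (b), with $p$ of order at most $k$.*

1. *(Sets) The latents of every admissible model can be relabeled so that $\hat Z_S$ is a diffeomorphic function of $Z_S$ for every $S$ formed from $I_1,\dots,I_m$ by unions and intersections. In particular, $Z_j$ is recovered if $C_j\not\subseteq C_{j'}$ for all $j'\ne j$.*
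2. *(Independent latents) Suppose the true latents are independent. Then $Z_j$ is recovered by every admissible model with independent latents if and only if $C_j\ne C_{j'}$ for all $j'\ne j$.*
3. *(Dependent latents) Suppose $k\ge 2$ and $p$ has order at most $k-1$. Then $Z_j$ is recovered by every admissible model if and only if $C_j\not\subseteq C_{j'}$ for all $j'\ne j$.*

When all latents are recovered, so are the support of the Jacobian and the conditional independences of $Z$. A faithful latent causal graph is then identified up to Markov equivalence from observational data alone.

**Example 2 (One zero per row suffices).** Let $m=d\ge3$ and $I_i=[d]\setminus\{i\}$. Only $d$ of the $d^2$ Jacobian entries vanish, and every latent is identifiable. With fan-in $d$, all footprints coincide and none is.

**Connection to earlier structural conditions.** Non-inclusion of footprints is the structural sparsity of Zheng et al. (2022). Distinctness is the structural diversity of Zheng et al. (2026b). Theorem 2 shows that each is the exact condition in its own regime. The *sufficient diversity* condition of Zheng et al. (2026a) lies strictly between them.

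- It is not necessary under independence. The parent sets $123,234,345,456,567,568,578,678$ give eight distinct footprints, but $Z_2$ satisfies none of its three clauses.
- It is not sufficient without independence. It holds for $12,23,34,24$, but replacing $Z_1$ by $Z_1+Z_2$ preserves the graph. Theorem 3 of that paper therefore needs an additional hypothesis such as independence.

### 3.3 From one layer to many

In a deep model, each hidden unit is constrained both by its parents and by its children. As a result, hidden units need no footprint condition.

**Theorem 3 (The smallest network is unique).** *Let $\theta$ be generic. Suppose every unit has exactly $k\ge2$ parents, no two units have the same parent set, and $p$ has order at most $k-1$. Let $\hat\theta\sim_{\rm obs}\theta$ have any depth and widths, fan-ins at most $k$, and a density of order at most $k-1$. Then $\hat\theta$ has at least as many units as $\theta$. If it has equally many, the following hold.*

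1. *(Architecture) The graphs are isomorphic by a map that preserves layers and fixes the observed variables.*
2. *(Hidden units) Near each point of a dense open set, there is such an isomorphism $\pi$ with $\hat Y_{\pi(v)}=\varphi_v(Y_v)$ and $\varphi_v'\ne0$ for every unit $v$. If $g^1,\dots,g^{L-1}$ map $\mathbb R^d$ onto $\mathbb R^d$, one choice of $\pi$ and of the $\varphi_v$ works everywhere.*
3. *(Latents) Parts 1 and 2 of Theorem 2 hold with these models as the admissible ones, using the parent sets of the first layer.*

In Example 1 with independent latents, the distribution of $X$ thus determines every latent and every hidden unit, although the Jacobian of $g$ has no zero entry.

**Connection to network identifiability.** Uniqueness theorems for neural networks usually fix the activation function and assume access to the input–output map (Fefferman, 1994; Grillo & Montúfar, 2026). Theorem 3 uses only the output distribution, and the mechanisms are unknown smooth functions. It needs no pure children, in contrast to the hierarchical models of Kong et al. (2023).

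Only finitely many derivatives matter in these results.

**Proposition 2 (Finite order suffices).** *There is a finite $N$, depending only on the true graph, such that Theorems 2 and 3 hold for $N$-generic models.*

By Proposition 1, the theorems therefore apply almost surely in sufficiently rich finite-dimensional families. The competing models still range over all smooth mechanisms.

### 3.4 Fan-in versus the number of dependencies

Let $\|Dg\|_0$ count the Jacobian entries that are not identically zero. The Darmois construction produces spurious independent components with up to $d(d+1)/2$ such entries (Hyvärinen & Pajunen, 1999). A linear number is enough.

**Theorem 4 (A sparse spurious solution always exists).** *Let $d\ge2$. Every smooth positive probability density on $\mathbb R^d$ is the density of $\hat g(\hat Z)$, where $\hat Z$ is standard Gaussian, $\hat g$ is a smooth diffeomorphism of $\mathbb R^d$, and $\hat g_i$ depends only on $(\hat z_i,\hat z_d)$ for $i<d$. In particular, $\|D\hat g\|_0\le3d-2$.*

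**Which inductive bias?** Recovering all latents preserves $\|Dg\|_0$. Hence, if $g$ is a diffeomorphism of $\mathbb R^d$ with $\|Dg\|_0>3d-2$, no minimizer of $\|D\hat g\|_0$ recovers them, even when independence is enforced.

For instance, take $I_i=\{i,i+1,i+2\}$ modulo $d$, with $d\ge4$. This graph satisfies structural sparsity, so the hypothesis linking the two models in Zheng et al. (2022; 2026a) fails for every minimizer. Bounding the fan-in by three identifies the same model generically, by Theorem 2.

## 4 Conclusion

Bounded fan-in makes generic nonparametric generative models identifiable from one distribution. It gives exact criteria for the latents and determines the internal variables of a deep generator. Minimizing the total number of dependencies does not have this property.

The results concern exact population distributions. We give no algorithm, stability bound or explicit value of $N$. Theorem 1 holds for every graph, but a complete criterion for graphs with strictly nested parent sets remains open.

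## Appendix A: Proofs

### A.1 Proof of Proposition 1

Fix a rational $z$ and a finite list of derivatives. Given the layers before $l$, the inputs of layer $l$ are fixed, so its listed derivatives have a conditional density. The whole list therefore has a joint density. The derivatives of $\log p$ at $z$ generate a countable field, and each nonzero polynomial over that field vanishes on a null set. A countable union proves the first claim.

For the series, the derivative of $e^{i\omega\cdot y}$ with multi-index $\alpha$ is $(i\omega)^\alpha e^{i\omega\cdot y}$. For finite $n\le N$, the matrix $(\omega^\alpha)$ with $\omega,\alpha\in\{0,\dots,n\}^{I_v}$ is a tensor power of a Vandermonde matrix, so it is invertible. Taking real and imaginary parts, finitely many random coefficients map linearly onto the derivatives of orders at most $n$. The remaining terms are independent of them, so these derivatives have a density.

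For small $\varepsilon$, each layer is perturbed by a smooth map with Lipschitz constant at most $c/2$. The lower bound persists with constant $c/2$, so the layer remains an embedding. ∎

### A.2 Proof of Theorem 1

We vary one true mechanism and linearize the equivalence of the two models. The estimated model need not depend continuously on the true one, so we linearize algebraically, on Taylor series.

**Formal pairs.** Fix the two graphs and $r$. Let $\Bbbk$ be a field of characteristic zero, let $R=\Bbbk[[z_1,\dots,z_d]]$, and let $K$ be the fraction field of $R$. A *formal pair* consists of power series $f_v,\hat f_w,\lambda,\hat\lambda_A,h_j$ over $\Bbbk$, in the appropriate variables and without constant terms. Define the units recursively from $Y^0=z$ and $\hat Y^0=h$. We require $\det Dh(0)\ne0$ and
$$Y^L=\hat Y^L,\tag{1}$$
$$\lambda=\sum_{|A|=r}\hat\lambda_A(h_A)+\log\frac{\det Dh}{\det Dh(0)}.\tag{2}$$
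The pair is *generic* if the coefficients of the $f_v$ are algebraically independent over the field generated by those of $\lambda$.

Expand two equivalent models at a generic point and drop the constant terms. This gives a generic formal pair over $\mathbb R$, with $\lambda$ the series of $\log p$. Equation (2) is the change-of-variables formula.

For a tuple $T$ of elements of $R$ without constant terms, let $F(T)$ be the set of power series in $T$. Let $V(T)\subseteq K^d$ be the $K$-span of the gradients of its entries. Put $V_v=V(Y_{I_v})$ and $\hat V_w=V(\hat Y_{\hat I_w})$. The *blocks* of the estimated model are the tuples $\hat Y_{\hat I_w}$ and $h_A$.

We consider linear differential operators with coefficients in $K$. The *symbol* of an operator is its highest-order part, with $\partial_j$ replaced by a variable $\xi_j$. Symbols multiply under composition. The next lemma eliminates unknown functions one at a time. The idea is that of Abel's method for functional equations, combined with common left multiples in the manner of Ore (1931).

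**Lemma 1 (Separation).** *Let $T,T_1,\dots,T_n$ be tuples, $n\ge1$, and let $P,P_1,\dots,P_n$ be operators. Suppose the symbol of $P$ does not vanish identically on $V(T)$, and*
$$P\,\psi(T)\in P_1F(T_1)+\dots+P_nF(T_n)$$
*for every series $\psi$ without constant term. Then $V(T)\subseteq V(T_t)$ for some $t$.*

*Proof.* Suppose not. For each $t$, choose $a_t\in K^d$ orthogonal to $V(T_t)$ but not to $V(T)$. The operator $D_t=a_t\cdot\nabla$ annihilates $F(T_t)$.

Start from $Q_0=1$. Given $Q_{t-1}$, put $M_0=Q_{t-1}P_t$ and $M_{e+1}=[D_t,M_e]$. Commutation with $D_t$ does not increase order, so all $M_e$ lie in one finite-dimensional $K$-space. Hence $M_E+\sum_{e<E}c_eM_e=0$ for some $E$ and some $c_e\in K$. If $D_t\phi=0$, then $D_t^eM_0\phi=M_e\phi$. Therefore
$$Q_t=\Big(D_t^E+\sum_{e<E}c_eD_t^e\Big)Q_{t-1}$$
annihilates $P_tF(T_t)$, along with everything that $Q_{t-1}$ annihilates.

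It follows that $Q=Q_nP$ annihilates every $\psi(T)$ with $\psi(0)=0$. Its symbol $\sigma$ is the symbol of $P$ times powers of the forms $a_t\cdot\xi$. So $\sigma$ does not vanish identically on $V(T)$. Since $\mathbb Q$ is infinite, some rational linear combination $y\ne0$ of the entries of $T$ has $\sigma(\nabla y)\ne0$.

Let $\nu$ be the order of $Q$. The $\nu$-fold commutator of $Q$ with multiplication by $y$ is multiplication by $\nu!\,\sigma(\nabla y)$. Applied to $y$, it gives a nonzero element of $K$. But this element is also a $K$-linear combination of $Qy,\dots,Qy^{\nu+1}$, which all vanish. ∎

**Lemma 2 (Variation).** *In a generic formal pair, fix a unit $v$ and a series $\psi$ in its inputs with $\psi(0)=0$. There is a derivation $\delta$ of $\Bbbk$ whose coefficientwise action satisfies $\delta f_v=\psi$, $\delta f_w=0$ for $w\ne v$, and $\delta\lambda=0$.*

*Proof.* Let $\Bbbk_0$ be generated by the coefficients of $\lambda$. Extend the coefficients of the true mechanisms to a transcendence basis of $\Bbbk/\Bbbk_0$. In characteristic zero, every map from a transcendence basis to $\Bbbk$ extends to a derivation of $\Bbbk$ vanishing on $\Bbbk_0$ (Lang, 2002, Ch. VIII, §5). ∎

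Acting coefficientwise, $\delta$ is a derivation of $R$ that commutes with each $\partial_j$. The Leibniz rule gives
$$\delta\big(\alpha(T)\big)=(\delta\alpha)(T)+\sum_s(\partial_s\alpha)(T)\,\delta T_s.\tag{3}$$

We use two further observations.

*Matchings.* Each layer of a model is an immersion, so a maximal minor of its Jacobian has a nonzero term. This gives an injection sending every coordinate of the preceding layer to one of its children. Fix such a *matching* for each layer.

*Specialization.* A polynomial in algebraically independent coefficients is nonzero as soon as it is nonzero for some assignment of values. For example, suppose some units of one true layer are joined to latents by disjoint paths. Assign linear coefficient $1$ to the edges of these paths and $0$ to all other edges. This shows that, in a generic pair, the gradients of those units at $0$ are linearly independent.

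**Lemma 3.** *In a generic formal pair, each $V_v$ is contained in $V(T)$ for some block $T$.*

*Proof.* Let $v$ lie in layer $l$. Let $b\in R^m$ be the derivative of the output with respect to $Y_v$. It is a column of $D(g^L\circ\dots\circ g^{l+1})$ evaluated at $Y^l$, and a standard basis vector when $l=L$. Define $\hat b_w$ in the same way for the estimated model.

*Step 1: choose $d$ outputs.* By specialization, $DY^l(0)$ has rank $d$ and $\nabla Y_v(0)\ne0$. So there is a set $B\ni v$ of $d$ units in layer $l$ with $DY_B(0)$ invertible. Let $O$ be the outputs reached from $B$ along the matchings, in the corresponding order. Put $J=DX_O$.

At $z=0$, both $\det J$ and $\nabla Y_v^\top\operatorname{adj}(J)\,b_O$ are polynomials in the linear coefficients of the layers after $l$. Set those coefficients to $1$ on the matchings and $0$ elsewhere. Then $J(0)$ becomes $DY_B(0)$ and $b_O(0)$ becomes the basis vector indexed by $v$. Both polynomials take the value $\det DY_B(0)\ne0$. By genericity, $J$ is therefore invertible and
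$$a=J^{-1}b_O\qquad\text{satisfies}\qquad a\cdot\nabla Y_v\ne0.$$
Put $\hat a_w=J^{-1}(\hat b_w)_O$.

*Step 2: linearize the outputs.* Given $\psi$, take $\delta$ from Lemma 2. Put $u=(Dh)^{-1}\delta h$ and $\hat\psi_w=(\delta\hat f_w)(\hat Y_{\hat I_w})$. Applying (3) to (1), layer by layer, gives
$$b\,\psi(Y_{I_v})=\sum_w\hat b_w\hat\psi_w+(DX)\,u.$$
The rows in $O$ yield
$$u=a\,\psi(Y_{I_v})-\sum_w\hat a_w\hat\psi_w.\tag{4}$$

*Step 3: linearize the density.* Write $\Delta=\log(\det Dh/\det Dh(0))$. Jacobi's formula and $\delta h=(Dh)u$ give
$$\delta\Delta=\operatorname{tr}\big((Dh)^{-1}D(\delta h)\big)-c=u\cdot\nabla\Delta+\operatorname{div}u-c$$
for a constant $c\in\Bbbk$. By (3),
$$\delta\big(\hat\lambda_A(h_A)\big)=(\delta\hat\lambda_A)(h_A)+u\cdot\nabla\big(\hat\lambda_A(h_A)\big).$$
Define $\operatorname{Div}u=\operatorname{div}u+u\cdot\nabla\lambda$. Apply $\delta$ to (2), and use $\delta\lambda=0$ and (2) itself. This gives
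$$\operatorname{Div}u=c-\sum_A(\delta\hat\lambda_A)(h_A).\tag{5}$$

*Step 4: separate.* Equations (4) and (5) show that
$$\operatorname{Div}\big(a\,\psi(Y_{I_v})\big)\in\sum_w\operatorname{Div}\big(\hat a_wF(\hat Y_{\hat I_w})\big)+\sum_AF(h_A).$$
None of these operators depends on $\psi$. The operator $\phi\mapsto\operatorname{Div}(a\phi)$ has symbol $a\cdot\xi$, which is nonzero at $\nabla Y_v\in V_v$. Lemma 1 applies. ∎

**Return to smooth models.** Let $U$ be the dense open set on which every block has a Jacobian of locally constant rank. At a generic $z\in U$, let $T$ be the block from Lemma 3, and let $\rho$ be its rank near $z$. Then $\dim V(T)=\rho$. So all minors of size $\rho+1$ in the Jacobian of $(T,Y_{I_v})$ have zero Taylor series. In particular, the gradients of $Y_{I_v}$ at $z$ lie in the span of those of $T$.

For each $T$, this last condition defines a closed subset of $U$. These finitely many sets contain all generic points of $U$, so they cover $U$. Their interiors therefore have dense union. On each interior, the constant rank theorem makes $Y_{I_v}$ locally a smooth function of $T$. ∎

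### A.3 Proof of Theorem 2

Say that $S\subseteq[d]$ *matches* $I\subseteq[d]$ at $z$ if $|S|=|I|$ and $\partial_jh_t(z)=0$ for all $t\in S$ and $j\notin I$. Since $Dh$ is invertible, this means that the gradients of $h_S$ span $\mathbb R^I$.

**Lemma 4.** *Let $I_1,\dots,I_n$ cover $[d]$, and put $C_j=\{i:j\in I_i\}$. Suppose that, at each point of a dense set, every $I_i$ is matched by some set. Then the conclusion of part 1 holds for these sets. If both latent vectors have independent coordinates, every $Z_j$ with a unique footprint is recovered.*

*Proof.* Fix $i$. As $S$ varies, the sets of points at which $S$ matches $I_i$ are closed and pairwise disjoint. Their finite union is dense, so it is $\mathbb R^d$. By connectedness, one set $S_i$ matches $I_i$ everywhere.

The gradients of $h$ form a basis. Sums and intersections of their spans thus correspond to unions and intersections of index sets. Hence every intersection of the $S_i$ has the same size as the corresponding intersection of the $I_i$. By inclusion–exclusion, the two Venn diagrams have regions of equal sizes. We can therefore relabel $\hat Z$ so that $S_i=I_i$ for all $i$.

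Every $S$ formed by unions and intersections now matches itself. So $Dh$ and its inverse are block triangular with respect to $S$. Thus $h_S$ depends only on $z_S$, $(h^{-1})_S$ depends only on $\hat z_S$, and these maps are mutually inverse.

Fix $j$ and take
$$S=\bigcap_{i\in C_j}I_i=\{j':C_{j'}\supseteq C_j\}.$$
If no other footprint contains $C_j$, then $S=\{j\}$ and $Z_j$ is recovered.

Now assume independence and that $C_j$ is unique. We use the uniqueness of monotone triangular transport (Bogachev et al., 2005), which Xi & Bloem-Reddy (2023) also apply to identifiability. The set $S'=S\setminus\{j\}$ is the union of the sets $\bigcap_{i\in C_{j'}}I_i$ over $j'\in S'$, because each such $C_{j'}$ strictly contains $C_j$. So $h_{S'}$ is a diffeomorphism in $z_{S'}$. Since $\det Dh_S=\det Dh_{S'}\cdot\partial_jh_j$, the derivative $\partial_jh_j$ never vanishes and has constant sign.

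The variable $\hat Z_j$ is independent of $\hat Z_{S'}$, hence of $Z_{S'}$. So is $Z_j$. For almost every $z_{S'}$, the monotone map $h_j(\cdot,z_{S'})$ therefore carries the law of $Z_j$ to that of $\hat Z_j$. If $G$ and $\hat G$ are their distribution functions, this map is $\hat G^{-1}\circ G$ or $\hat G^{-1}\circ(1-G)$, according to the sign. By continuity, $h_j$ depends only on $z_j$. ∎

**Sufficiency.** Consider a generic formal pair with an admissible estimated graph and $r=k$. Every block has the form $h_S$, and $\dim V(h_S)=|S|$. We claim that each $V_i$ equals some $V(h_S)$.

Descend on $s$ from $d$ to $k$. The induction hypothesis is that the estimated units of fan-in greater than $s$ correspond bijectively to the true ones, with equal spaces. It is vacuous for $s=d$.

Let $|I_i|=s$. Lemma 3 gives a block whose space contains $V_i$. This block does not belong to a unit of larger fan-in, since $I_i$ lies in no larger true parent set. It therefore has at most $s$ entries, and its space equals $V_i$.

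If $s>k$, the block must belong to an estimated unit. True parent sets of size $s$ are distinct, so they yield distinct estimated units. The lexicographic bound allows no further estimated unit of fan-in $s$. This continues the induction and proves the claim.

At every generic point, each $I_i$ is therefore matched by some set. Lemma 4 gives part 1 and sufficiency in parts 2 and 3.

**Necessity.** Suppose the latents are independent and $C_j=C_{j'}$. Transform $Z_j$ and $Z_{j'}$ separately to standard Gaussians, and rotate the pair by $45^\circ$. This preserves the graph and independence, and the new model does not recover $Z_j$.

Suppose instead that $C_j\subseteq C_{j'}$, and replace $Z_j$ by $Z_j+Z_{j'}$. Every child of $j$ is a child of $j'$, so the graph is preserved. The order of the density increases by at most one. Under the hypothesis of part 3, the new model is admissible and does not recover $Z_j$. ∎

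### A.4 Proof of Theorem 3

**Lemma 5.** *In a generic formal pair whose true graph satisfies the hypotheses of Theorem 3, the following hold.*

1. *Any set of at most $k+1$ coordinates of one true layer has linearly independent gradients at $0$. In particular, $\dim V_v=k$.*
2. *If the unit $v$ lies in a layer no later than that of $w$, and $\nabla Y_w\in V_v$, then $v=w$. In particular, the spaces $V_v$ are pairwise distinct.*
3. *If the unit $v$ lies in an earlier layer than $w$, and $y\in R$ satisfies $0\ne\nabla y\in V_v\cap V_w$, then $v\in I_w$ and $\nabla y\in K\nabla Y_v$.*

*Proof.* (1) Two or more distinct sets of size $k$ have at least $k+1$ elements in their union. By Hall's marriage theorem, any set of at most $k+1$ units in a layer can therefore be assigned distinct parents. Repeating this gives disjoint paths to the latents, and specialization applies.

(2) Let $V_v(0)$ be the span of the gradients of $Y_{I_v}$ at $0$. By part 1, these spaces have dimension $k$ and are distinct for distinct units of one layer. Also, $\nabla Y_w\in V_v$ implies $\nabla Y_w(0)\in V_v(0)$, by evaluating the vanishing minors of size $k+1$.

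Write $\nabla Y_w(0)=\sum_{s\in I_w}t_s\nabla Y_s(0)$, where the $t_s$ are the linear coefficients of $f_w$. They are algebraically independent over the field generated by the coefficients of earlier layers. The space $V_v(0)$ and the vectors $\nabla Y_s(0)$ are defined over that field. Thus $\nabla Y_w(0)\in V_v(0)$ forces every $\nabla Y_s(0)$ into $V_v(0)$, and so $V_w(0)=V_v(0)$.

If $v$ and $w$ share a layer, this gives $v=w$. Otherwise, apply the same implication to two distinct parents $s,s'$ of $w$. It gives $V_s(0)=V_v(0)=V_{s'}(0)$, a contradiction. Distinctness of the $V_v$ follows because $\nabla Y_w\in V_w$.

(3) By part 1 and the formal inverse function theorem, $Y_{I_w}$ extends to a system of formal coordinates. The derivatives of $y$ in the other coordinates vanish, so $y=\alpha(Y_{I_w})$ for some series $\alpha$. Likewise $y=\beta(Y_{I_v})$.

Let $s\in I_w\setminus\{v\}$, and apply Lemma 2 with $\delta f_s=\psi$. Among all coordinates up to the layer of $s$, only $Y_s$ can have nonzero image under $\delta$. Equation (3) gives
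$$(\partial_s\alpha)(Y_{I_w})\,\psi(Y_{I_s})=(\delta\beta)(Y_{I_v})-(\delta\alpha)(Y_{I_w}).$$
If the multiplier on the left were nonzero, Lemma 1 would put $V_s$ inside $V_v$ or $V_w$. Parts 1 and 2 rule this out. So $(\partial_s\alpha)(Y_{I_w})=0$ for every $s\in I_w\setminus\{v\}$. Since $\nabla y\ne0$, the chain rule gives the claim. ∎

**Counting units.** Work in a generic formal pair with $r=k-1$. Density blocks have fewer than $k$ entries, and all other blocks have at most $k$. So Lemma 3 assigns to each true unit $v$ an estimated unit $\pi(v)$ with
$$\hat V_{\pi(v)}=V_v.$$
By Lemma 5(2), $\pi$ is injective. This proves the size bound.

Assume from now on that the sizes are equal. Then $\pi$ is a bijection, and every estimated unit has exactly $k$ parents, with gradients linearly independent over $K$.

**Recovering the layers.** If $\pi(v)$ is the $i$-th estimated output, then $\nabla X_i\in V_v$. By Lemma 5(2), $v$ is the $i$-th true output. So $\pi$ fixes the outputs.

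Suppose $\pi$ maps the last $t$ true layers onto the last $t$ estimated layers, in order. If either model has no earlier units, neither does the other, and the induction ends.

Otherwise, let $w$ lie in the earliest of these true layers, and let $\pi(v)$ be a parent of $\pi(w)$. The unit $v$ lies in an earlier layer than $w$, because the last $t$ layers are already assigned. Moreover,
$$0\ne\nabla\hat Y_{\pi(v)}\in\hat V_{\pi(v)}\cap\hat V_{\pi(w)}=V_v\cap V_w.$$
Lemma 5(3) gives $v\in I_w$ and $\nabla\hat Y_{\pi(v)}\in K\nabla Y_v$. Both parent sets have size $k$, so $\hat I_{\pi(w)}=\pi(I_w)$. In both models, every non-output unit has a child, by the matchings. Hence $\pi$ maps the preceding layer onto the preceding layer, which continues the induction.

We have shown that, at every generic point, some layer-preserving bijection $\pi$ of units has these properties:

- it fixes the outputs, and $\hat I_{\pi(w)}=\pi(I_w)$ beyond the first layer;
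- $\nabla\hat Y_{\pi(v)}$ and $\nabla Y_v$ are linearly dependent at the point, for every $v$;
- $\hat I_{\pi(v)}$ matches $I_v$ at the point, for every $v$ in the first layer.

**Return to smooth models.** For each $\pi$, let $E_\pi$ be the set of points where these properties hold. These finitely many sets are closed and have dense union, so they cover $\mathbb R^d$.

Lemma 4 applies to the first layer. Its relabeling of the latents extends each $\pi$ with $E_\pi\neq\emptyset$ to an isomorphism of the full graphs. This proves part 1 and the recovery claims in part 3. The rotation in Appx. A.3 preserves the graph and gives the remaining necessity claim.

For part 2, let $U$ be the open set where all first derivatives of the true mechanisms are nonzero and the parents of each true unit have independent gradients. It contains all generic points, so it is dense. On $U$, every $\nabla Y_v$ is nonzero.

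We check that every $\nabla\hat Y_{\pi(v)}$ is nonzero on $E_\pi\cap U$. Suppose one vanishes at $z$, and let $w$ be a child of $v$. Then $\nabla\hat Y_{\pi(w)}(z)$ lies in the span of the $\nabla Y_s(z)$ with $s\in I_w\setminus\{v\}$. It is also a multiple of $\nabla Y_w(z)$, which lies outside that span. So it vanishes too. Continuing to an output contradicts $\nabla X_i(z)\ne0$.

On the interior of $E_\pi\cap U$, therefore, $\hat Y_{\pi(v)}$ is locally a function of $Y_v$ with nonzero derivative. These interiors have dense union.

Finally, suppose the hidden layers map $\mathbb R^d$ onto $\mathbb R^d$. For $l<L$, regard $\hat Y^l$ as a function of $Y^l\in\mathbb R^d$. Its Jacobian is everywhere invertible and has exactly one nonzero entry in each row. The positions of these entries are locally constant, hence constant. This gives the global statement. ∎

### A.5 Proof of Proposition 2

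Only finitely many estimated graphs need to be considered. They have one layer in Theorem 2, and size at most that of $\theta$ in Theorem 3. Fix one.

In both proofs, genericity beyond first derivatives served only to establish a statement $\Gamma$ about a formal pair. In Appx. A.3, $\Gamma$ says that each $I_i$ is matched at $0$. In Appx. A.4, it says that some $\pi$ has the three listed properties at $0$, which is simply false for unsuitable graphs. In each case, $\Gamma$ is a finite Boolean combination of polynomial equations in finitely many coefficients. We proved it over every field of characteristic zero.

Form a first-order theory with a constant symbol for each coefficient of a formal pair. Its axioms are:

- the axioms for fields of characteristic zero, and $\det Dh(0)\ne0$;
- the coefficient equations of (1), and those of (2) in the equivalent form $\det Dh\cdot\nabla\big(\lambda-\sum_A\hat\lambda_A(h_A)\big)=\nabla\det Dh$;
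- for each integer polynomial $Q(c,t)$ in coefficients $c$ of $\lambda$ and $t$ of the $f_v$, the statement that $Q(c,t)=0$ only if $Q(c,\cdot)$ is the zero polynomial.

The structures satisfying this theory are exactly the generic formal pairs, so the theory implies $\Gamma$. By the compactness theorem, finitely many axioms already imply $\Gamma$. Choose $N\ge1$ at least as large as the degree of every coefficient $t$ in those axioms. Then $\Gamma$ holds at every $N$-generic point. Take the maximum over the estimated graphs. ∎

### A.6 Proof of Theorem 4

We make the first $d-1$ coordinates conditionally independent given one scalar, and then store that scalar in the last coordinate. Exact mixtures of product laws with a discrete mixing variable appear in Li & El Gamal (2016). Here the mixture must be smooth and positive, so that the resulting map is a diffeomorphism.

Let $q$ be the density. Put $n=d-1$ and write $x=(w,s)\in\mathbb R^n\times\mathbb R$.

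**Step 1: a small product weight.** Let $\mu(w)$ be the smaller of $\int_0^1q(w,s)\,ds$ and $\int_{-1}^0q(w,s)\,ds$. This is continuous and positive. Choose a smooth $\beta:\mathbb R\to(0,1]$ with
$$\beta(a)\le e^{-|a|}\min_{\|w\|_\infty\le|a|}\mu(w).$$
Then $\beta$ is integrable, and $B(w)=\prod_i\beta(w_i)$ is at most $e^{-\|w\|_\infty}\mu(w)$. For integers $M\ge1$, the functions
$$H_M(w)=\frac1{B(w)}\int_0^Mq(w,s)\,ds$$
are continuous, increase with $M$, and tend to infinity as $\|w\|_\infty\to\infty$.

**Step 2: a cone of mixtures.** Let $\mathcal K$ consist of the functions
$$w\longmapsto\int_0^T\prod_{i=1}^nc_i(w_i,t)\,dt,$$
where $0<T<\infty$, each $c_i$ is smooth and positive, and $c_i-1$ has compact support in $\mathbb R\times(0,T)$. These functions are bounded and continuous. Concatenating time intervals shows that $\mathcal K$ is closed under addition. Rescaling time shows that it is closed under positive multiples.

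Let $a_1,\dots,a_n$ be nonnegative smooth functions of compact support. Take a smooth $\chi\ge0$ supported inside $(0,1)$ with $\int\chi^n=1$. With $c_i=1+\chi a_i/\varepsilon$,
$$\varepsilon^n\int_0^1\prod_ic_i\,dt=\int_0^1\prod_i\big(\varepsilon+\chi(t)a_i(w_i)\big)\,dt\longrightarrow\prod_ia_i(w_i)$$
uniformly as $\varepsilon\to0$. Using product partitions of unity, every nonnegative continuous function of compact support is thus a uniform limit of elements of $\mathcal K$.

**Step 3: an exact sum.** We choose $u_M\in\mathcal K$ so that the partial sums $S_M=u_1+\dots+u_M$ satisfy
$$S_M<H_M\ \text{ on }\mathbb R^n,\qquad S_M\ge H_M-2/M\ \text{ on }[-M,M]^n.$$
Start from $S_0=0$. The remainder $\rho=H_M-S_{M-1}$ is positive, continuous and tends to infinity, so it has a positive minimum. Put $\eta=\min(\min\rho,1/M)$. Let $\kappa$ be a continuous cutoff of compact support, with values in $[0,1]$ and equal to $1$ on $[-M,M]^n$. By Step 2, choose $u_M$ uniformly within $\eta/2$ of $\kappa\cdot(\rho-\eta)$. Both inequalities follow. Hence, for every $w$,
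$$\sum_Mu_M(w)=\frac1{B(w)}\int_0^\infty q(w,s)\,ds,$$
where the value $+\infty$ is allowed.

Concatenate the time intervals of $u_1,u_2,\dots$ to obtain functions $c_i$ on $\mathbb R\times[0,T_+)$. Repeat for negative $s$ to extend them to $\mathbb R\times(T_-,T_+)$, where the endpoints may be infinite. They are smooth, because they equal $1$ near every junction. The function
$$W(w,t)=\prod_i\beta(w_i)\,c_i(w_i,t)$$
is smooth and positive, and $\int_0^{T_\pm}W(w,t)\,dt=\int_0^{\pm\infty}q(w,s)\,ds$ for every $w$.

**Step 4: the diffeomorphism.** The equation
$$\int_0^tW(w,t')\,dt'=\int_0^sq(w,s')\,ds'$$
defines a bijection $\Psi:(w,t)\mapsto(w,s)$ from $\mathbb R^n\times(T_-,T_+)$ onto $\mathbb R^d$. By the implicit function theorem, it is a diffeomorphism with $q\,\partial s/\partial t=W$. So $W$ is a probability density, and $\Psi$ carries it to $q$.

Under $W$, the coordinates $w_i$ are independent given $t$. Let $G_i(w_i\mid t)$ be their conditional distribution functions, and let $G_0$ be the distribution function of $t$. These functions are smooth, because $\beta$ is integrable and $c_i-1$ has compact support over each compact time interval. Each has a positive derivative in its own variable. With $\Phi$ the standard Gaussian distribution function, the triangular map
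$$\Lambda(w,t)=\big(\Phi^{-1}G_1(w_1\mid t),\ \dots,\ \Phi^{-1}G_n(w_n\mid t),\ \Phi^{-1}G_0(t)\big)$$
is therefore a diffeomorphism onto $\mathbb R^d$ that carries $W$ to the standard Gaussian law.

Set $\hat g=\Psi\circ\Lambda^{-1}$. The coordinate $\hat z_d$ determines $t$, and $(\hat z_i,t)$ determines $w_i$. So each of the first $d-1$ rows of $D\hat g$ has at most two nonzero entries, and the last has at most $d$. The total is at most $3d-2$. ∎
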